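# ONE TANGENT LINE IS ENOUGH: AN ELEMENTARY PROOF OF REACH-WEIGHTED WATER-FILLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Spend Compute Where Errors Propagate* (Anonymous, 2027) shows that a water-filling rule uniquely minimizes a reach-weighted sum of exponential error probabilities. We prove this theorem with arbitrary rates, clipping, and uniqueness in two short steps. The water level is the largest of finitely many explicit numbers, and optimality is the inequality $e^x\ge1+x$ summed over the nodes. Beyond that inequality, the proof needs no derivative, continuity argument, compactness, or optimization theorem. We also prove the accompanying true-loss guarantee, the AM/GM law, and the all-or-nothing theorem. The ingredients are classical. Compared with the shortest earlier argument we know, the proof has similar length, fewer prerequisites, and an explicit water level.

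## 1 INTRODUCTION

One computation feeds three others, and each sample spent on a step halves its chance of error. A mistake in the shared step spoils four results, while any other mistake spoils one. With six samples, the split $(3,1,1,1)$ makes each step's weighted error equal to $\frac12$. Why can no other split do better?

Any other split multiplies the four weighted errors by factors $e^{x_1},\dots,e^{x_4}$ whose exponents sum to zero. These factors total more than four, because

$$e^x\ge 1+x\quad\text{for all real }x,\text{ with equality only at }x=0. \tag{1}$$

The general problem has two further features. Errors decay at different rates, and some steps receive no samples. The source paper (Anonymous, 2027) handles both through the Karush–Kuhn–Tucker (KKT) conditions. Yet the calculation above survives both: the rates cancel, and an unfunded step contributes a term of the favorable sign.

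**Contributions.** We take the source's allocation theorem (its Theorem 3) as the main theorem. Results 1–5 keep their numbers from the source, and none of its results is assumed.

1. **A two-step proof of the allocation theorem.** A finite maximum gives the water level. One displayed inequality then shows that a minimizer exists, identifies it, and proves it unique.
2. **The accompanying guarantees.** One invariant gives both the AM/GM law and the cost of proxy weights. The true-loss guarantee is included for completeness, with essentially its original proof.
3. **A direct proof for all-or-nothing loss.** Multiplying instances of (1) replaces the concavity, interiority, and stationarity arguments.

**Roadmap.** Section 3 fixes notation, and Sections 4 and 5 state the results. Section 6 compares the proof with earlier ones. Appendix A contains all proofs, and the main one (A.2) can be read on its own.

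## 2 RELATED WORK

**Optimal search and pointwise Lagrangians.** Minimizing a weighted sum of exponentials under a budget is the search problem of Koopman (1957), treated in discrete form by Charnes & Cooper (1958). The simplest earlier proof we know uses the sufficiency principle of Everett (1963), as developed for search by Stone (1975). It minimizes $w_ve^{-c_vt}+\lambda t$ over $t\ge0$ at each node, chooses $\lambda$ by the intermediate value theorem, and adds the resulting inequalities. This is the closest earlier argument and our benchmark.

**KKT and exchange arguments.** The textbook derivation of water-filling uses KKT conditions (Boyd & Vandenberghe, 2004). Gibbs' lemma instead transfers budget between two coordinates (Danskin, 1967). Xing et al. (2018, Lemma 1) give a KKT-free proof of this kind, using integrals of marginal returns.

**Water-filling for inference.** Li & Long (2026, Theorem E.1) obtain water-filling for an exponential voting surrogate. Hamri & Talgam-Cohen (2026) allocate budgets across pipeline phases by KKT conditions and bisection. The all-or-nothing allocation of Theorem 5 also appears in Yang & Zhu (2026, Proposition 1), with a KKT proof.

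**Borrowed ideas.** Using (1) at the expected equality point is the device of Pólya's proof of the AM–GM inequality (see Steele, 2004). It is an instance of the usual supporting-line argument for convex functions. Finite formulas for water levels are also known. Altman et al. (2007, Theorem 2) obtain one by sorting, and Becker et al. (2026) write a related level as a maximum over subsets. We combine these two devices and claim neither as new.

## 3 SETUP

**Graph.** Let $V$ be the $n\ge1$ nodes of a directed acyclic graph, such as a rooted tree with edges directed away from the root. Write $u\preceq v$ if $u=v$ or a directed path leads from $u$ to $v$. The *reach* of $u$ is $w_u=|\{v:u\preceq v\}|$.

**Errors.** An *allocation* of a budget $B>0$ is a real vector $b\ge0$ with $\sum_vb_v=B$. Node $v$ errs with probability $\varepsilon_v(b_v)$, and it is *corrupted* if some $u\preceq v$ errs. The *exponential model* is $\varepsilon_v(t)=e^{-c_vt}$, with rates $c_v>0$.

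**Losses.** The *true loss* $\mathcal L(b)$ is the expected number of corrupted nodes. The *surrogate* is $L(b)=\sum_vw_v\varepsilon_v(b_v)$. The *all-or-nothing loss* is the probability that at least one node errs. AM and GM denote arithmetic and geometric means over $V$.

## 4 ALLOCATION WITH KNOWN ERROR CURVES

The first two results justify minimizing the surrogate. They hold for arbitrary error curves.

**Lemma 1 (Sandwich).** *Put $S_v=\sum_{u\preceq v}\varepsilon_u(b_u)$ and $\gamma(b)=\max_vS_v$. The function $\psi(g)=(1-e^{-g})/g$, with $\psi(0)=1$, decreases on $[0,\infty)$ and satisfies $\psi(g)\ge1/(1+g)$. We always have $\mathcal L(b)\le L(b)$. For independent errors, we also have $\mathcal L(b)\ge\psi(\gamma(b))L(b)$.*

**Corollary 2 (True-loss guarantee).** *Suppose errors are independent and $b^\star$ minimizes $L$ over some feasible set. Every $b$ in that set, including any minimizer of $\mathcal L$, satisfies*

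$$\mathcal L(b^\star)\le\frac{\mathcal L(b)}{\psi(\gamma(b))}\le(1+\gamma(b))\,\mathcal L(b).$$

The main theorem identifies $b^\star$ in the exponential model. For each nonempty $S\subseteq V$, define $\lambda_S>0$ by

$$\sum_{v\in S}\frac1{c_v}\ln\frac{c_vw_v}{\lambda_S}=B,\qquad\text{that is,}\qquad\ln\lambda_S=\frac{\sum_{v\in S}c_v^{-1}\ln(c_vw_v)-B}{\sum_{v\in S}c_v^{-1}}. \tag{2}$$

**Theorem 3 (Water-filling).** *Let $B$ and all $w_v,c_v$ be positive reals. Exactly one $\lambda>0$ makes*

$$b_v^\star=\max\Big(0,\ \frac1{c_v}\ln\frac{c_vw_v}{\lambda}\Big)$$

*sum to $B$, namely $\lambda=\max_{S\ne\emptyset}\lambda_S$. This $b^\star$ is the unique minimizer of $L(b)=\sum_vw_ve^{-c_vb_v}$ among allocations, and even among all $b\ge0$ with $\sum_vb_v\le B$.*

The proof never has to determine which nodes are funded. For computation, the maximum is attained at $S=\{v:c_vw_v>\lambda\}$, so it suffices to try the $n$ prefixes in decreasing order of $c_vw_v$. We call $b^\star$ *unclipped* if $c_vw_v\ge\lambda$ for every $v$.

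**Corollary 4 (AM/GM law).** *Suppose $c_v\equiv c$ and $b^\star$ is unclipped. Then $b_v^\star=B/n+c^{-1}\ln(w_v/\mathrm{GM}(w))$, and every allocation $b$ satisfies*

$$\frac{L(b)}{L(b^\star)}=\frac{\mathrm{AM}(x)}{\mathrm{GM}(x)},\qquad x_v=w_ve^{-cb_v}.$$

*In particular, $L(\mathrm{uniform})/L(b^\star)=\mathrm{AM}(w)/\mathrm{GM}(w)\ge1$. Equality holds exactly when the weights are all equal. For reach weights this means that the graph has no edges, so a rooted tree must have $n=1$.*

If $b$ is unclipped water-filling for positive proxy weights $d$, then $d_ve^{-cb_v}$ is constant, so $x$ is proportional to $w/d$. The ratio is then $\mathrm{AM}(w/d)/\mathrm{GM}(w/d)$, which is the source's Corollary 7.

### 4.1 FLOORS, COSTS, AND LOWER BOUNDS

Suppose $\varepsilon_v(t)=\varepsilon_{\infty,v}+A_ve^{-c_vt}$ with $A_v>0$. Impose $b_v\ge\ell_v$ and $\sum_v\kappa_vb_v\le T$, where $\kappa_v>0$ and $T>\sum_v\kappa_v\ell_v$. The floors only add a constant to $L$. In the variables $\kappa_v(b_v-\ell_v)$, Theorem 3 applies with weights $w_vA_ve^{-c_v\ell_v}$, rates $c_v/\kappa_v$, and budget $T-\sum_v\kappa_v\ell_v$. The unique optimum is therefore

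$$b_v^\star=\max\Big(\ell_v,\ \frac1{c_v}\ln\frac{c_vw_vA_v}{\kappa_v\lambda}\Big).$$

## 5 WHEN EVERY STEP MUST BE CORRECT

Without partial credit, the objective involves a product over nodes. Inequality (1) then applies to each factor.

**Theorem 5 (Two losses).** *Assume the exponential model with independent errors. (1) The surrogate is uniquely minimized by the allocation of Theorem 3. (2) The all-or-nothing loss $1-\prod_v(1-e^{-c_vb_v})$ is uniquely minimized by $b_v^\circ=c_v^{-1}\ln(1+c_v/\mu)$, where $\mu>0$ is determined by the budget. This allocation is independent of the graph, and it is uniform when the rates are equal.*

## 6 DISCUSSION

**In what sense is the proof simpler?** A complete proof of Theorem 3 must produce the level, establish optimality, and exclude other minimizers. Table 1 shows how each approach does so.

Table 1: What each proof of Theorem 3 uses.

| Approach | Water level | Optimality | Uniqueness |
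|---|---|---|---|
| KKT (source) | implicit root of the budget equation | KKT theorem | strict convexity |
| Exchange | read from a minimizer obtained by compactness | perturbation of pairs, using derivatives | a further convexity or comparison step |
| Pointwise Lagrangian | continuity, limits, intermediate value theorem | a constrained one-variable minimization per node, then a sum | uniqueness in each subproblem |
| Appendix A.2 | an explicit finite maximum | (1), summed | the same line |

Relative to the pointwise Lagrangian proof, both analytic steps are gone: there is no intermediate value argument, and no auxiliary function is minimized. What remains is (1), the algebra and monotonicity of $\exp$ and $\ln$, and finite sums.

**Limitations.** The improvement over that benchmark is modest, since it too takes only a few lines. Our argument is more elementary but not substantially shorter. It is also not a new optimality principle: $\lambda$ is the usual multiplier, and display (3) below verifies the usual optimality certificate by hand. The earlier methods cover general convex error curves, whereas formula (2) uses the exponential form. We claim no simplification of Lemma 1 or Corollary 2, and Theorem 5 still uses the intermediate value theorem to find $\mu$.

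**Conclusion.** The water-filling theorem, including clipping, unequal rates, and uniqueness, follows from a finite maximum and one tangent line to the exponential.

## AI USE STATEMENT

This paper was written by an AI model. The proofs have not been formally verified, and none relies on computation.

## A PROOFS

### A.1 LEMMA 1 AND COROLLARY 2

This argument follows the source. The formula $\psi(g)=\int_0^1e^{-gt}\,dt$ shows that $\psi$ is positive and decreasing. By (1), $e^{-g}\le1/(1+g)$, which gives $\psi(g)\ge1/(1+g)$.

Let $p_v$ be the probability that $v$ is corrupted. The union bound gives $p_v\le S_v$. For independent errors, (1) gives

$$p_v=1-\prod_{u\preceq v}\big(1-\varepsilon_u(b_u)\big)\ge1-e^{-S_v}=\psi(S_v)S_v\ge\psi(\gamma(b))S_v.$$

Since $\sum_vp_v=\mathcal L(b)$ and $\sum_vS_v=L(b)$, summing proves the lemma. The corollary follows from $\mathcal L(b^\star)\le L(b^\star)\le L(b)\le\mathcal L(b)/\psi(\gamma(b))$ and the lower bound on $\psi$. □

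### A.2 THEOREM 3

**The level.** A sum of positive parts equals the largest subset sum. So, for any $\lambda>0$,

$$\sum_vb_v^\star=\max_{S\subseteq V}\ \sum_{v\in S}\frac1{c_v}\ln\frac{c_vw_v}{\lambda}.$$

The empty set contributes $0<B$. By (2), a nonempty $S$ contributes $B+\ln(\lambda_S/\lambda)\sum_{v\in S}c_v^{-1}$. Hence the maximum equals $B$ exactly when $\lambda=\max_{S\neq\emptyset}\lambda_S$.

**Optimality and uniqueness.** Put $m_v=c_vw_ve^{-c_vb_v^\star}=\min(c_vw_v,\lambda)$. Thus $m_v\le\lambda$, with equality wherever $b_v^\star>0$. For any $b\ne b^\star$ with $b\ge0$ and $\sum_vb_v\le B$, inequality (1) gives

$$L(b)-L(b^\star)=\sum_v\frac{m_v}{c_v}\Big(e^{c_v(b_v^\star-b_v)}-1\Big)>\sum_vm_vb_v^\star-\sum_vm_vb_v\ge\lambda B-\lambda B=0. \tag{3}$$

The first inequality is strict because at least one exponent is nonzero. □

### A.3 COROLLARY 4

For every allocation, the terms $x_v=w_ve^{-cb_v}$ have the same geometric mean $G=\mathrm{GM}(w)e^{-cB/n}$. At an unclipped $b^\star$ they all equal $\lambda/c$, so they all equal $G$. Solving $w_ve^{-cb_v^\star}=G$ gives the formula for $b^\star$, and

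$$\frac{L(b)}{L(b^\star)}=\frac{n\,\mathrm{AM}(x)}{nG}=\frac{\mathrm{AM}(x)}{\mathrm{GM}(x)}.$$

For uniform $b$, the vector $x$ is proportional to $w$. By Theorem 3 the ratio is at least one, with equality exactly when $b^\star$ is uniform, that is, when $w$ is constant. Finally, an edge $u\to v$ forces $w_u>w_v$, while a graph without edges has $w\equiv1$. □

### A.4 THEOREM 5

The first part was proved in A.2. For the second, $\sum_vc_v^{-1}\ln(1+c_v/\mu)$ decreases continuously and strictly from $\infty$ to $0$ as $\mu$ runs over $(0,\infty)$. Exactly one $\mu$ therefore meets the budget.

Let $b\ne b^\circ$ be an allocation and put $\delta_v=b_v-b_v^\circ$, so that $\sum_v\delta_v=0$. Since $e^{-c_vb_v^\circ}=\mu/(\mu+c_v)$, two applications of (1) give

$$0\le\frac{1-e^{-c_vb_v}}{1-e^{-c_vb_v^\circ}}=1+\frac{\mu}{c_v}\big(1-e^{-c_v\delta_v}\big)\le1+\mu\delta_v\le e^{\mu\delta_v}.$$

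The last inequality is strict for at least one $v$. The product of these ratios is therefore less than $e^{\mu\sum_v\delta_v}=1$, so $b$ has strictly larger loss than $b^\circ$. The formula for $b^\circ$ involves only the rates and the budget, and equal rates give equal coordinates. □
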